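# The Optimal Full-Batch Error among All Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms make gradient descent private by adding correlated Gaussian noise. For $n$ full-batch steps, Kalinin, McKenna, Pagh and Lampert (2026) proved that the best factorization is diagonal and has error $n^{-1/2}\sum_{j\le n}\sqrt j$. We remove the restriction to factorizations. For every invertible workload, we determine the smallest root mean squared error of any $(\epsilon,\delta)$-differentially private mechanism up to a factor $1+O(d^{-1/5})$, where $d$ is the model dimension. The bound is uniform in $n$ and in small $\delta$, including $\delta=0$. The optimal strategy matrix is still diagonal, but the Frobenius norm in the error is replaced by a norm that approaches the nuclear norm as $\log(1/\delta)/d$ grows. For prefix sums and $d\to\infty$, the diagonal Gaussian mechanism is asymptotically optimal exactly when $\log(1/\delta)=o(d)$. When $n$ and $\log(1/\delta)/d$ are both large, the optimal error is asymptotic to $\frac{n\sqrt d}{\pi\epsilon}\log\min\{n,\log(1/\delta)/d\}$.

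## 1 Introduction

A model trained on personal data can reveal information about the people who supplied it. Differential privacy (Dwork et al., 2006) limits this leakage by randomizing training, at some cost in accuracy. DP-SGD (Abadi et al., 2016) perturbs clipped gradients with independent Gaussian noise. Matrix factorization mechanisms correlate the noise across steps, so that part of it cancels in the model iterates (Denisov et al., 2022; Choquette-Choo et al., 2023).

Much is known about the best mechanism in this class. With $n$ steps and $k$ epochs, the optimal factorization error is $\Theta(k+\sqrt k\log n)$ (Kalinin et al., 2025). In the full-batch regime $k=n$, the answer is known exactly. DP-SGD minimizes the maximum error (Pillutla et al., 2025), and a weighted diagonal factorization minimizes the mean error (Kalinin et al., 2026).

These theorems compare factorizations with one another. They leave open whether non-Gaussian noise, bias, or nonlinear processing could do better. General lower bounds for linear queries do not settle this at the level of constants. Those of Edmonds et al. (2020) leave a factor of order $\sqrt{\log(1/\delta)}$, and the classical geometric bounds lose logarithmic factors (Hardt and Talwar, 2010; Bhaskara et al., 2012; Nikolov et al., 2013). Recent tight bounds for continual counting give the order of growth for scalar streams with one participation (Bairaktari et al., 2026; Harrison and Leeman, 2026). The closest result with a sharp constant is due to Wei et al. (2026), following Dong et al. (2021). They show that for one vector release and fixed small $\delta$, Gaussian noise is the best additive noise as $d\to\infty$. They leave the rate of convergence open.

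**Contribution.** We find the optimal full-batch error over all private mechanisms, with its leading constant, for every invertible workload. One formula covers moderate $\delta$, pure differential privacy, and the whole transition between them. We give a non-Gaussian mechanism that attains the formula in the range where Gaussian noise does not. For prefix sums, the formula reduces to the value of Kalinin et al. (2026) when $\log(1/\delta)=o(d)$, and is smaller otherwise.

## 2 Background

Row $t$ of $G\in\mathbb R^{n\times d}$ is the sum of the clipped gradients at step $t$. In the full-batch regime, one data point affects every row. With clipping norm $1$, we therefore write $G\sim G'$ if every row of $G-G'$ has Euclidean norm at most $1$.

The goal is to estimate $AG$ for an invertible workload $A\in\mathbb R^{n\times n}$. Plain gradient descent corresponds to the prefix-sum matrix $A_{ij}=\mathbf 1\{i\ge j\}$. Momentum, weight decay and learning-rate schedules give other workloads.

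**Definition 1** (Dwork et al., 2006). A randomized map $\mathcal M:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ is $(\epsilon,\delta)$-DP if, for all $G\sim G'$ and all Borel sets $S$,
$$\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(G')\in S]+\delta .$$

We measure the root mean squared error per coordinate and define
$$\mathrm{RMSE}(\mathcal M)=\sup_G\Big(\tfrac1{nd}\,\mathbb E\|\mathcal M(G)-AG\|_F^2\Big)^{1/2},\qquad \mathrm{OPT}=\inf_{\mathcal M\text{ is }(\epsilon,\delta)\text{-DP}}\mathrm{RMSE}(\mathcal M).$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $0<\delta<1$, the smallest valid Gaussian noise multiplier $\sigma=\sigma_{\epsilon,\delta}$ solves (Balle and Wang, 2018)
$$\delta=\bar\Phi\big(\epsilon\sigma-\tfrac1{2\sigma}\big)-e^\epsilon\,\bar\Phi\big(\epsilon\sigma+\tfrac1{2\sigma}\big)=\int_0^{1/\sigma}\varphi\big(\tfrac\epsilon u-\tfrac u2\big)\,du. \tag{1}$$
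The second equality follows by differentiating in $1/\sigma$.

A factorization $A=BC$ has sensitivity $\mathrm{sens}(C)=\sup_{G\sim G'}\|C(G-G')\|_F$. Its mechanism adds Gaussian noise of standard deviation $\sigma_{\epsilon,\delta}\,\mathrm{sens}(C)$ to $CG$ and then applies $B$. The error is $\sigma_{\epsilon,\delta}\,\mathrm{RMSE}(B,C)$, where $\mathrm{RMSE}(B,C)=n^{-1/2}\|B\|_F\,\mathrm{sens}(C)$.

**Theorem 1** (full-batch theorem of Kalinin et al., 2026). *Every factorization of the prefix-sum matrix satisfies $\mathrm{RMSE}(B,C)\ge n^{-1/2}\sum_{j=1}^n\sqrt j$. Equality holds for $C_{\mathrm{diag}}=\operatorname{diag}((n-j+1)^{1/4})_{j=1}^n$.*

A positive diagonal matrix $D$ has $\mathrm{sens}(D)=\|D\|_F$. By Cauchy–Schwarz,
$$\min_D\|AD^{-1}\|_F\,\|D\|_F=\sum_{j=1}^n\|Ae_j\|_2=:\|A\|_{2,1}. \tag{2}$$
For prefix sums this equals $\sum_j\sqrt j$.

Throughout, $\epsilon>0$ is fixed, and constants in $O(\cdot)$ depend on $\epsilon$ alone. We write
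$$L=\log(1/\delta),\qquad \tau=L/d,\qquad m=\min\{d,L\},$$
with $L=\tau=\infty$ when $\delta=0$. Let $\delta_0(\epsilon)>0$ be the largest $\delta$ for which
$$\epsilon\sigma-\tfrac1{2\sigma}\ge\max\{1,\tfrac1\sigma\}. \tag{3}$$
Condition (3) then holds for every smaller positive $\delta$. For example, it holds at $\epsilon=1$ and $\delta=10^{-5}$, where $\sigma\approx3.73$.

## 3 The Optimal Full-Batch Error

The optimum over all mechanisms has the form (2), with a different norm on the left factor.

**Definition 2.** For a matrix $B$ with singular values $s_1\ge\dots\ge s_n$ and for $\tau\in(0,\infty]$, let
$$\|B\|_{(\tau)}=\max\Big\{\sum_j s_jt_j:\ t\in[0,1]^n,\ \prod_j(1-t_j^2)\ge e^{-2\tau}\Big\}.$$
With the minimum taken over positive diagonal matrices, let
$$\Gamma_\tau(A)=\min_D\|AD^{-1}\|_{(\tau)}\,\|D\|_F .$$

As $\tau\to0$, the ratio $\|B\|_{(\tau)}/\sqrt{2\tau}$ tends to the Frobenius norm. At $\tau=\infty$, we obtain the nuclear norm. Our main result is the following.

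**Theorem 2.** *For every $n\ge1$, $d\ge2$, invertible $A\in\mathbb R^{n\times n}$ and $0<\delta\le\delta_0(\epsilon)$,*
$$\mathrm{OPT}=\big(1+O(d^{-1/5})\big)\,\frac{\sigma_{\epsilon,\delta}}{\sqrt{2\tau}}\cdot\frac{\Gamma_\tau(A)}{\sqrt n}.$$
*For $\delta=0$, the same holds with $\sqrt d/\epsilon$ in place of $\sigma_{\epsilon,\delta}/\sqrt{2\tau}$. The error term does not depend on $n$, $A$ or $\delta$.*

The theorem follows from the three lemmas below. All proofs are in Appendix A.

**The mechanism.** Let $h(r)=r$ for $r\ge d/2$, and $h(r)=r^2/d+d/4$ for $0\le r\le d/2$. Put $\epsilon_1=\epsilon/(1+2\epsilon/m)$ and $\tau'=L/(d-1)$.

1. Take a minimizer $D$ in Definition 2 with $\|D\|_F=1$. Compute a singular value decomposition $B=AD^{-1}=U\operatorname{diag}(s)V^\top$.
2. Take the maximizer $t$ for $\|B\|_{(\tau')}$ given in Lemma 8(c), or $t_j=1$ if $\delta=0$. Set $\beta_j^2=\epsilon_1^2s_j/(t_j\|B\|_{(\tau')})$.
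3. Draw independent $Y_1,\dots,Y_n\in\mathbb R^d$ with density proportional to $e^{-h(\|y\|_2)}$. Let $Z$ have rows $Y_j/\beta_j$.
4. Release $B(DG+VZ)$.

**Lemma 3.** *For $d\ge2$ and $0\le\delta<1$, this mechanism is $(\epsilon,\delta)$-DP, and its RMSE is at most*
$$\Big(1+\frac4d\Big)\Big(1+\frac{2\epsilon}m\Big)\frac{\sqrt d\,\Gamma_\tau(A)}{\epsilon\sqrt n}.$$

**The lower bound.** Privacy says that the density of the error rarely drops much under a fixed admissible shift. We show that this remains true for a shift computed from a noisy copy of the error, as long as the copy carries fewer than $\log(1/\delta)$ nats of information. We then choose a shift that expands volume, by an amount that grows as the error shrinks. Since total probability is one, the error cannot be too small.

**Lemma 4.** *For $d\ge2$ and $0\le\delta<1$,*
$$\mathrm{OPT}\ge\big(1-O(m^{-1/3})\big)\frac{\sqrt d\,\Gamma_\tau(A)}{\epsilon\sqrt n}.$$

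Lemmas 3 and 4 match whenever $d$ and $\log(1/\delta)$ are both large, whatever their ratio. A direct hypothesis test covers the remaining values of $\delta$.

**Lemma 5.** *For $0<\delta\le\delta_0(\epsilon)$,*
$$\mathrm{OPT}\ge\Big(1-8\sqrt{\log(2d/\delta)/d}\Big)\,\sigma_{\epsilon,\delta}\,\frac{\|A\|_{2,1}}{\sqrt n}.$$

**Relation to earlier techniques.** Each $Y_j$ is a smoothed version of the $K$-norm noise of Hardt and Talwar (2010) for the Euclidean ball. Joseph et al. (2025) analyzed that noise under approximate DP. The reduction to data-independent noise follows Bhaskara et al. (2012), and the optimality condition for $D$ is an instance of the variational method of Lewis (1979).

Lemma 4 uses the Gaussian test channel of rate–distortion theory and the change of measure behind max-information (Dwork et al., 2015). Its Jacobian step is modeled on transport proofs of isoperimetric inequalities. Lemma 5 combines the cosine statistic of Andrew et al. (2024) with a tangent-line argument as in Wei et al. (2026). Its choice of shift adapts the normalized-column argument from the proof of Theorem 1.

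## 4 When is the diagonal factorization optimal?

We now let $A$ be the prefix-sum matrix. For $\delta>0$, Theorem 1 says that the best factorization mechanism has error
$$\mathrm{OPT}_{\mathrm{MF}}=\frac{\sigma_{\epsilon,\delta}}{\sqrt n}\sum_{j=1}^n\sqrt j .$$

**Corollary 6.** *Let $A$ be the prefix-sum matrix, $d\ge2$ and $0\le\delta\le\delta_0(\epsilon)$.*

*(a) If $\delta>0$, then*
$$\big(1-O(d^{-1/5})\big)\frac{1-e^{-2\tau}}{2\tau}\le\Big(\frac{\mathrm{OPT}}{\mathrm{OPT}_{\mathrm{MF}}}\Big)^2\le\big(1+O(d^{-1/5})\big)\Big(1-\frac{\min\{\tau,1\}}7\Big).$$
*Hence, as $d\to\infty$ with $n$ and $\delta$ varying arbitrarily, $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{MF}}\to1$ if and only if $\log(1/\delta)=o(d)$.*

*(b) If $\delta\le e^{-d}$, including $\delta=0$, then*
$$\mathrm{OPT}=\big(1+O(d^{-1/5})\big)\,\frac{n\sqrt d}{\epsilon}\Big(\frac1\pi\log\min\Big\{n,\frac{\log(1/\delta)}d\Big\}+O(1)\Big).$$

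For large models and customary values of $\delta$, the diagonal factorization is therefore essentially optimal among all mechanisms. At $d=10^8$, $\epsilon=1$ and $\delta=10^{-5}$, Lemma 5 rules out an improvement of $0.5\%$ for every $n$.

For $\delta<e^{-d}$, the two errors grow differently. The error of the best factorization keeps growing as $\sqrt{\log(1/\delta)}$. The optimal error grows only doubly logarithmically in $1/\delta$, until it reaches its pure-DP value. For large $n$ and $d$, that value is asymptotic to $\frac{\sqrt d}{\pi\epsilon}\,n\log n$.

### 4.1 Adaptivity

In training, gradients depend on earlier outputs. Denisov et al. (2022) model this by an adversary who chooses the rows $G_t,G'_t$ after seeing the first $t-1$ releases. Our lower bounds apply in that model, because the adversary may ignore the releases.

Gaussian factorization mechanisms keep their guarantee under adaptivity (Denisov et al., 2022). So the optimum for $\log(1/\delta)=o(d)$ is unchanged. The next result shows that the leading term in Corollary 6(b) is also unchanged when $d$ and $\min\{n,\tau\}$ tend to infinity.

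**Proposition 7.** *Let $A$ be the prefix-sum matrix, $d\ge1$, $L\ge\max\{d,\epsilon\}$ and $\ell=\log\min\{n,\tau\}$. There is an online mechanism that is $(\epsilon,\delta)$-DP against adaptive adversaries and has RMSE at most*
$$\frac{n\sqrt{d+1}}\epsilon\Big(\frac\ell\pi+O(1+\ell^{2/3})\Big).$$

Its noise density is a product of a Laplace factor and a Gaussian factor. Sadeghi and Korki (2022) studied a scalar density of this form.

## Discussion

We determined the leading constant of the full-batch error over all mechanisms. A diagonal strategy matrix remains sufficient, and the ratio $\log(1/\delta)/d$ decides which noise should accompany it.

The result has three limitations.

- It is asymptotic in $d$. Within the class of factorizations, Theorem 1 is exact in every dimension, and Kalinin et al. also identify the equality case. The optimal constant over all mechanisms for fixed $d$ is not determined here.
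- The error is a worst case over all $G$. As in Edmonds et al. (2020), this corresponds to large datasets.
- Lemma 3 is proved for Definition 1. We do not know whether adaptivity changes the constant when $\log(1/\delta)$ and $d$ are comparable.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 1974.
- G. Andrew et al. One-shot empirical privacy estimation for federated learning. ICLR, 2024.
- K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
- B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.
- A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
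- C. A. Choquette-Choo, H. B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. ICML, 2023.
- S. Denisov et al. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
- J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
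- M. Joseph, A. Kulesza, A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. ICML, 2025.
- N. P. Kalinin, R. McKenna, J. Upadhyay, C. H. Lampert. Back to square roots. arXiv:2505.12128, 2025.
- N. P. Kalinin, R. McKenna, R. Pagh, C. H. Lampert. DP-$\lambda$CGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026.
- D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 1979.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- K. Pillutla et al. Correlated noise mechanisms for differentially private learning. arXiv:2506.08201, 2025.
- P. Sadeghi, M. Korki. Offset-symmetric Gaussians for differential privacy. *IEEE TIFS*, 2022.
- Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

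## A Proofs

Unmarked norms are Euclidean for vectors and Frobenius for matrices. For a matrix $x$, we write $x_i$ for its $i$th row.

### A.1 The norm and the optimal diagonal

**Lemma 8.** *Let $B$ be invertible and $0<\tau<\infty$.*

*(a) $\sqrt{1-e^{-2\tau}}\,\|B\|\le\|B\|_{(\tau)}\le\sqrt{2\tau}\,\|B\|$. The first inequality also holds for $\tau=\infty$.*

*(b) $\|B\|_{(\alpha\tau)}\le\sqrt\alpha\,\|B\|_{(\tau)}$ for $\alpha\ge1$.*

*(c) For some $\nu>0$, the numbers $t_j\in(0,1)$ defined by $s_j=\nu t_j/(1-t_j^2)$ satisfy $\prod_j(1-t_j^2)=e^{-2\tau}$ and attain $\|B\|_{(\tau)}$.*

*Proof.* (a) Every feasible $t$ has $\sum_jt_j^2\le-\sum_j\log(1-t_j^2)\le2\tau$, which gives the upper bound. For the lower bound, take $t_j=\sqrt{1-e^{-2\tau}}\,s_j/\|B\|$. This is feasible because $\prod_j(1-t_j^2)\ge1-\sum_jt_j^2$.

(b) Bernoulli's inequality gives $1-y/\alpha\ge(1-y)^{1/\alpha}$ on $[0,1]$. So if $t$ is feasible for $\alpha\tau$, then $t/\sqrt\alpha$ is feasible for $\tau$.

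(c) For $\nu,s>0$, define
$$\psi_\nu(s^2)=\max_{0\le t<1}\Big(st+\frac\nu2\log(1-t^2)\Big).$$
The maximizer $t_\nu(s)$ is the solution of $s=\nu t/(1-t^2)$. Adding the nonnegative quantity $\nu\tau+\frac\nu2\sum_j\log(1-t_j^2)$ to the objective in Definition 2 shows that, for every $\nu>0$ and every invertible $B$,
$$\|B\|_{(\tau)}\le\nu\tau+\operatorname{tr}\psi_\nu(B^\top B). \tag{4}$$
The product $\prod_j(1-t_\nu(s_j)^2)$ increases continuously from $0$ to $1$ as $\nu$ ranges over $(0,\infty)$. Choose $\nu$ so that it equals $e^{-2\tau}$. Then $t_j=t_\nu(s_j)$ is feasible and gives equality in (4). ∎

**Lemma 9.** *The minimum $\Gamma=\Gamma_\tau(A)$ is attained at some $D=\operatorname{diag}(w)$ with $\|w\|=1$. Let $M=(D^{-1}A^\top AD^{-1})^{1/2}$. There is a symmetric matrix $T$ commuting with $M$ such that*
$$0\prec T\preceq I,\qquad \det(I-T^2)\ge e^{-2\tau},\qquad (TM)_{ii}=\Gamma w_i^2\quad\text{for all }i.$$

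*Proof.* By homogeneity we may restrict to $\|w\|=1$. The objective is continuous. By Lemma 8(a), it tends to infinity when any $w_i\to0$. Hence a minimizer $w$ exists.

If $\tau<\infty$, take $\nu$ from Lemma 8(c) for $B=AD^{-1}$, and set $\psi=\psi_\nu$ and $T=t_\nu(M)$. If $\tau=\infty$, set $\psi(y)=\sqrt y$ and $T=I$. In both cases the first two properties hold, $\operatorname{tr}(TM)=\Gamma$, and $\psi$ is smooth on $(0,\infty)$. The envelope theorem gives $\psi_\nu'(s^2)=t_\nu(s)/(2s)$, so in both cases $2M^2\psi'(M^2)=TM$.

Let $X(w)=\operatorname{diag}(w)^{-1}A^\top A\operatorname{diag}(w)^{-1}$. The minimizer also minimizes $\operatorname{tr}\psi(X(\cdot))$ on the positive part of the unit sphere. For $\tau=\infty$ this is the objective itself. For $\tau<\infty$ it follows because (4) holds everywhere and is tight at the minimizer.

Since $w_i\,\partial_iX=-(e_ie_i^\top X+Xe_ie_i^\top)$, we have
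$$w_i\,\partial_i\operatorname{tr}\psi(X)=-2\big(X\psi'(X)\big)_{ii}=-(TM)_{ii}.$$
The Lagrange condition makes $(TM)_{ii}$ proportional to $w_i^2$. Summing over $i$ identifies the constant as $\Gamma$. ∎

### A.2 Proof of Lemma 3

We first bound the moment generating function of a spherical coordinate. The differential inequality in the proof is a form of a Bessel ratio bound of Amos (1974).

**Lemma 10.** *Let $\omega$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, with $d\ge2$. For $y\ge0$ and $0\le t<1$,*
$$\log\mathbb Ee^{y\omega}\le\frac{(1-t^2)y^2}{2(d-1)}+\frac{d-1}2\Big(\frac{t^2}{1-t^2}+\log(1-t^2)\Big).$$

*Proof.* Let $\Lambda(y)=\log\mathbb Ee^{y\omega}$, and let $\mathbb E_y$ denote expectation under the law tilted by $e^{y\omega}$. Put $r=\Lambda'(y)=\mathbb E_y\omega$. Then $0\le r<1$ and $r'\ge0$.

The density of $\omega$ is proportional to $(1-u^2)^{(d-3)/2}$. Integrating the derivative of $e^{yu}(1-u^2)^{(d-1)/2}$ over $[-1,1]$ gives
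$$(d-1)r=y\,\mathbb E_y(1-\omega^2)\le y(1-r^2).$$
Thus $(yr-\Lambda)'=yr'\ge(d-1)rr'/(1-r^2)$. Integrating from $0$ yields
$$\Lambda(y)\le yr+\tfrac{d-1}2\log(1-r^2).$$
The claim follows from the AM–GM inequality and the concavity of the logarithm:
$$yr\le\frac{(1-t^2)y^2}{2(d-1)}+\frac{(d-1)r^2}{2(1-t^2)},\qquad \log(1-r^2)\le\log(1-t^2)+\frac{t^2-r^2}{1-t^2}.\qquad∎$$

**Privacy.** The output is a function of $V^\top DG+Z$. Between neighboring inputs, $V^\top DG$ changes by a matrix $x$ with $\|x\|\le\|D\|=1$. It suffices to show, for every such $x$, that the privacy loss
$$\mathcal L=\sum_j\big(h(\|Y_j+\beta_jx_j\|)-h(\|Y_j\|)\big)$$
exceeds $\epsilon$ with probability at most $\delta$.

If $\delta=0$, then $\sum_j\beta_j^2=\epsilon_1^2$. Since $h$ is $1$-Lipschitz, $\mathcal L\le\sum_j\beta_j\|x_j\|\le\epsilon$.

Now let $\delta>0$, and put $\Omega=\sum_jt_j^2/(1-t_j^2)$. Lemma 8(c) gives $\|B\|_{(\tau')}=\nu\Omega$, and therefore
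$$\beta_j^2=\frac{\epsilon_1^2}{\Omega(1-t_j^2)},\qquad \Omega\ge-\sum_j\log(1-t_j^2)=\frac{2L}{d-1}.$$
The gradient of $y\mapsto h(\|y\|)$ is $y/\max\{\|y\|,d/2\}$, which is $(2/d)$-Lipschitz. Hence
$$\mathcal L\le W+\frac1d\max_j\beta_j^2,\qquad W=\sum_j\frac{\beta_j\langle Y_j,x_j\rangle}{\max\{\|Y_j\|,d/2\}}.$$
Since $1/(1-t_j^2)\le1+\Omega$, the second term is at most
$$\frac{\epsilon_1^2}d\Big(1+\frac1\Omega\Big)\le\frac{2\epsilon_1^2}m\le\epsilon-\epsilon_1 .$$

Given the norms $\|Y_j\|$, the variable $W$ is a sum of independent spherical coordinates with coefficients in $[0,\beta_j\|x_j\|]$. Apply Lemma 10 to the $j$th term with $t=t_j$. For $y=(d-1)\Omega/\epsilon_1$, this gives
$$\log\mathbb Ee^{yW}\le\frac{y^2\epsilon_1^2}{2(d-1)\Omega}+\frac{(d-1)\Omega}2-L=y\epsilon_1-L .$$
By Markov's inequality, $\Pr[\mathcal L>\epsilon]\le\Pr[W>\epsilon_1]\le e^{-L}=\delta$.

**Error.** We have $h(r)\ge r$, with equality for $r\ge d/2$. By Cantelli's inequality, a Gamma variable with shape $d$ and unit scale is at least $d/2$ with probability at least $d/(d+4)$. Therefore
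$$\mathbb E\|Y_j\|^2\le\frac{\int_0^\infty r^{d+1}e^{-r}\,dr}{\int_{d/2}^\infty r^{d-1}e^{-r}\,dr}\le(d+1)(d+4).$$
The definition of $\beta_j$ and Lemma 8(b) give
$$\sum_j\frac{s_j^2}{\beta_j^2}=\frac{\|B\|_{(\tau')}^2}{\epsilon_1^2}\le\frac d{d-1}\cdot\frac{\Gamma_\tau(A)^2}{\epsilon_1^2}.$$
The squared error is $\|BVZ\|^2=\sum_js_j^2\|Y_j\|^2/\beta_j^2$. Since $\frac{d+1}{d-1}\le\frac{d+4}d$ for $d\ge2$, we obtain $\mathrm{RMSE}^2\le(d+4)^2\,\Gamma_\tau(A)^2/(nd\epsilon_1^2)$, as claimed. ∎

### A.3 Reduction to data-independent noise

**Lemma 11.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP with finite RMSE, and let $\kappa>0$. There is a random matrix $\Xi\in\mathbb R^{n\times d}$ with a positive continuous density such that $\mathbb E\|\Xi\|^2\le nd\,\mathrm{RMSE}(\mathcal M)^2+\kappa$ and*
$$\Pr[\Xi\in S]\le e^{\epsilon+\kappa}\Pr[\Xi\in S+A\Delta]+\delta \tag{5}$$
*for all Borel sets $S$ and all $\Delta$ whose rows have norm at most $1$.*

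*Proof.* Draw $G$ with density $\pi(G)\propto e^{-\kappa\|G\|/\sqrt n}$, and put $\Xi=\mathcal M(G)-AG$. Since $\|\Delta\|\le\sqrt n$, we have $\pi(G+\Delta)\le e^\kappa\pi(G)$. Thus
$$\begin{aligned}\Pr[\Xi\in S]&\le\delta+e^\epsilon\int\pi(G)\Pr[\mathcal M(G-\Delta)\in S+AG]\,dG\\&=\delta+e^\epsilon\int\pi(G+\Delta)\Pr[\mathcal M(G)-AG\in S+A\Delta]\,dG\\&\le\delta+e^{\epsilon+\kappa}\Pr[\Xi\in S+A\Delta].\end{aligned}$$
Finally, add independent centered Gaussian noise of total variance $\kappa$ to $\Xi$. This preserves (5) and gives a positive continuous density. ∎

### A.4 Proof of Lemma 4

We may assume that $m$ exceeds a large constant depending on $\epsilon$, since otherwise the claim is vacuous. Fix a private mechanism $\mathcal M$ with finite RMSE and a number $\kappa\in(0,\epsilon]$. Put $\epsilon'=\epsilon+\kappa$.

Take $\Xi$ from Lemma 11 and $D,w,M,T,\Gamma$ from Lemma 9. Let $Z=DA^{-1}\Xi$, and let $p$ be its density. Then $\|MZ\|=\|\Xi\|$. Call a matrix $x$ *admissible* if $\|x_i\|\le w_i$ for all $i$. By (5), every admissible $x$ satisfies
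$$\Pr[Z\in S]\le e^{\epsilon'}\Pr[Z\in S+x]+\delta. \tag{6}$$

Set $\eta=2m^{-1/3}$ and $q=\lceil\sqrt m/\epsilon\rceil$. For large $m$, we have $\eta\le1/8$ and $\sqrt m\le q\epsilon'\le3\sqrt m$. Define
$$R=\sqrt{1-4\eta}\;T,\qquad P=RM,\qquad J=-\tfrac d2\log\det(I-R^2),\qquad K=d\,\|R\|^2 .$$
The matrix $P$ is symmetric positive definite. Its diagonal is $P_{ii}=\Gamma'w_i^2$, where $\Gamma'=\sqrt{1-4\eta}\,\Gamma=\operatorname{tr}P$. The number $J$ is finite, and $0<K\le2J$. Bernoulli's inequality, as in Lemma 8(b), gives $J\le(1-4\eta)L$.

**Step 1: fixed shifts rarely lower the density.** Applying (6) $q$ times gives
$$\Pr[Z\in S]\le e^{q\epsilon'}\big(\Pr[Z\in S+qx]+\delta/\epsilon\big).$$
Let $S_x=\{z:p(z+qx)<\frac12e^{-q\epsilon'}p(z)\}$. Then $\Pr[Z\in S_x+qx]\le\frac12e^{-q\epsilon'}\Pr[Z\in S_x]$. Hence, for every admissible $x$,
$$\Pr[Z\in S_x]\le\tfrac2\epsilon\,e^{q\epsilon'-L}. \tag{7}$$

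**Step 2: choosing a scale.** Let $\rho^2=\mathbb E\|MZ\|^2/(1-\eta)$. By Markov's inequality, $\|MZ\|\le\rho$ with probability at least $\eta$. On this event, $\rho^2-\|PZ\|^2$ lies in $[4\eta\rho^2,\rho^2]$, because $R^2\preceq(1-4\eta)I$.

Cover that interval by at most $1/(4\eta^2)$ intervals of length $4\eta^2\rho^2$, each with left endpoint at least $4\eta\rho^2$. By the pigeonhole principle, there is $v>0$ such that the set
$$\mathcal A=\big\{z:\ \|Mz\|\le\rho,\ \ v\le\rho^2-\|Pz\|^2\le(1+\eta)v\big\}$$
satisfies $\Pr[Z\in\mathcal A]\ge4\eta^3$. Put $\lambda=\sqrt{K/v}$.

**Step 3: a shift computed from a noisy copy.** Let $N$ be an independent standard Gaussian $n\times d$ matrix. Define
$$g=\lambda MZ+N,\qquad u=Rg=\lambda PZ+RN .$$
For $z\in\mathcal A$,
$$\mathbb E\big[\|u\|^2\mid Z=z\big]=\lambda^2\|Pz\|^2+K\le\lambda^2\rho^2. \tag{8}$$
Consider the smooth convex function
$$f(u)=\sum_iw_i\sqrt{\|u_i\|^2+\eta\lambda^2\rho^2w_i^2}.$$
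The shift $x(g)=\nabla f(Rg)$ is admissible for every $g$. We claim that
$$\Pr\big[Z\in S_{x(g)}\mid Z\in\mathcal A\big]\le\eta. \tag{9}$$

Let $p_0$ be the density of a matrix with independent $\mathcal N(0,(I-R^2)^{-1})$ columns. The joint density of $(Z,g)$ is $p(z)p_0(g)e^{\iota}$, where
$$\begin{aligned}\iota&=J+\tfrac12\big(\|g\|^2-\|Rg\|^2-\|N\|^2\big)\\&=J+\tfrac{\lambda^2}2\big(\|Mz\|^2-\|Pz\|^2\big)+\lambda\langle(I-R^2)Mz,N\rangle-\tfrac12\|RN\|^2 .\end{aligned}$$
If $\delta=0$, then (7) shows that $\{(z,g):z\in S_{x(g)}\}$ is a null set for $p\otimes p_0$. This proves (9) in that case.

Suppose $\delta>0$, and fix $z\in\mathcal A$. Then
$$\lambda^2\|(I-R^2)Mz\|^2\le\lambda^2\big(\|Mz\|^2-\|Pz\|^2\big)\le(1+\eta)K .$$
The variable $\|RN\|^2$ has mean $K$ and variance $2d\operatorname{tr}R^4\le2K$. It is uncorrelated with every linear function of $N$. So, given $Z=z$,
$$\mathbb E\,\iota\le J+\tfrac{\eta K}2\le(1-3\eta)L,\qquad \operatorname{Var}\iota\le(1+\eta)K+\tfrac K2\le4L .$$
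By Chebyshev's inequality, $\iota>(1-2\eta)L$ has conditional probability at most $4/(\eta^2L)\le\eta/2$.

On the complementary event, we change measure to $p\otimes p_0$ and apply (7) for each $g$:
$$\Pr\big[Z\in S_{x(g)},\ \iota\le(1-2\eta)L\big]\le\tfrac2\epsilon\,e^{q\epsilon'-2\eta L}\le\tfrac2\epsilon\,e^{-m^{2/3}} .$$
For large $m$, the right side is at most $\frac\eta2\cdot4\eta^3$. Dividing by $\Pr[Z\in\mathcal A]$ completes the proof of (9).

**Step 4: the shift expands volume.** For fixed $N$, define
$$\Psi_N(z)=z+q\,\nabla f(\lambda Pz+RN).$$
Since $\nabla f$ is monotone,
$$\langle\Psi_N(z)-\Psi_N(z'),P(z-z')\rangle\ge\langle z-z',P(z-z')\rangle .$$
Thus $\Psi_N$ is injective. Its derivative is $\Psi_N'=I+q\lambda H(P\otimes I_d)$, where $H=\nabla^2f(u)$ is block diagonal. Writing $a_i^2=\|u_i\|^2+\eta\lambda^2\rho^2w_i^2$, the blocks are
$$H_i=\frac{w_i}{a_i}\Big(I_d-\frac{u_iu_i^\top}{a_i^2}\Big).$$

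In particular, $0\preceq H\preceq(\sqrt\eta\,\lambda\rho)^{-1}I$. Also $0\prec P\preceq\Gamma'I$. So the eigenvalues of $q\lambda H(P\otimes I_d)$ are real and lie in $[0,\chi]$, where $\chi=q\Gamma'/(\sqrt\eta\,\rho)$.

Jensen's inequality with weights $w_i^2$ gives
$$\operatorname{tr}\big(H(P\otimes I_d)\big)=\sum_iP_{ii}\operatorname{tr}H_i\ge(d-1)\Gamma'\sum_iw_i^2\Big(\frac{a_i^2}{w_i^2}\Big)^{-1/2}\ge\frac{(d-1)\Gamma'}{\sqrt{\|u\|^2+\eta\lambda^2\rho^2}} .$$
Since $\log(1+y)\ge y/(1+\chi)$ on $[0,\chi]$, we conclude that
$$\log\det\Psi_N'(z)\ge\frac{q\lambda(d-1)\Gamma'}{(1+\chi)\sqrt{\|u\|^2+\eta\lambda^2\rho^2}}. \tag{10}$$

**Step 5: comparing total mass.** Let $\mathcal G$ be the event that $Z\in\mathcal A$ and $Z\notin S_{x(g)}$. By (8) and (9),
$$\Pr[\mathcal G]\ge2\eta^3,\qquad \mathbb E\big[\|u\|^2\mid\mathcal G\big]\le\frac{\lambda^2\rho^2}{1-\eta}.$$
For each $N$, injectivity and the change of variables formula give $\int p(\Psi_N(z))\det\Psi_N'(z)\,dz\le1$. Note that $\Psi_N(Z)=Z+q\,x(g)$. Averaging over $N$ and restricting to $\mathcal G$ yields
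$$1\ge\mathbb E\Big[\frac{p(\Psi_N(Z))}{p(Z)}\det\Psi_N'(Z)\Big]\ge\eta^3e^{-q\epsilon'}\,\mathbb E\big[\det\Psi_N'(Z)\mid\mathcal G\big].$$

Take logarithms, and apply (10) and Jensen's inequality twice. Using $\frac1{1-\eta}+\eta\le1+3\eta$ and $\eta^{-3}\le m$, we get
$$\frac{q(d-1)\Gamma'}{(1+\chi)\,\rho\,\sqrt{1+3\eta}}\le q\epsilon'+\log m\le q\epsilon'\Big(1+\frac{\log m}{\sqrt m}\Big).$$
Therefore $\rho+\chi\rho\ge(1-O(m^{-1/3}))\,d\Gamma/\epsilon'$. Moreover,
$$\chi\rho=\frac{q\Gamma'}{\sqrt\eta}\le\frac{3\sqrt m}{d\sqrt\eta}\cdot\frac{d\Gamma}{\epsilon'}=O(m^{-1/3})\,\frac{d\Gamma}{\epsilon'} .$$
It follows that
$$\big(nd\,\mathrm{RMSE}(\mathcal M)^2+\kappa\big)^{1/2}\ge\sqrt{1-\eta}\,\rho\ge\big(1-O(m^{-1/3})\big)\frac{d\Gamma}{\epsilon+\kappa}.$$
The constants do not depend on $\kappa$, so we may let $\kappa\to0$. ∎

### A.5 Proof of Lemma 5

Rescale $A$ so that $\|A\|_{2,1}=1$. Put
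$$\mu=1/\sigma,\qquad x_0=\epsilon\sigma-\mu/2,\qquad a=x_0+\mu,\qquad y=\sqrt{2\log(2d/\delta)}.$$
By (3), $x_0\ge\max\{1,\mu\}$. The two expressions in (1) give $\delta\le\bar\Phi(x_0)\le e^{-x_0^2/2}$ and $\delta\le\mu\varphi(x_0)$. In particular $a\le2x_0\le2y$, so
$$h_0:=\sqrt d-1-y-a\ge\sqrt d-4y.$$
We may assume $h_0>0$, since otherwise the claim is vacuous.

Take $\Xi$ from Lemma 11, and let $g$ be an independent standard Gaussian $n\times d$ matrix. Let $\Delta$ have rows $g^\top Ae_j/\|g^\top Ae_j\|$. Then
$$\|A\Delta\|\le1,\qquad\langle g,A\Delta\rangle=\sum_j\|g^\top Ae_j\|.$$
The last sum is a $1$-Lipschitz function of $g$. Its mean is that of a chi variable with $d$ degrees of freedom, which is at least $\sqrt d-1$. By Gaussian concentration, the sum is at least $h_0+a$ except with probability $e^{-y^2/2}=\delta/(2d)$.

Consider the cone $\mathcal C_g=\{Y:\langle g,Y\rangle>a\|Y\|\}$. The variable $\xi=\langle g,\Xi\rangle/\|\Xi\|$ is standard normal and independent of $\Xi$. Hence $\Pr[\Xi\in\mathcal C_g]=\bar\Phi(a)$. Outside the exceptional event, $\xi>a-h_0/\|\Xi\|$ implies
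$$\langle g,\Xi+A\Delta\rangle>a(\|\Xi\|+1)\ge a\|\Xi+A\Delta\|.$$
Apply (5) to $S=\mathcal C_g-A\Delta$, average over $g$, and use (1). This gives
$$\mathbb E\,\bar\Phi\big(a-h_0/\|\Xi\|\big)\le\bar\Phi(x_0)+(e^\kappa-1)+\frac\delta{2d}. \tag{11}$$

Next, for every $v>0$,
$$\bar\Phi(a-\mu v^{-1/2})\ge\bar\Phi(x_0)+\tfrac12\mu\varphi(x_0)(1-v). \tag{12}$$
On the interval $v\ge\mu^2/a^2$, which contains $1$, the left side is convex and the right side is its tangent at $1$. For smaller $v$, the left side exceeds $1/2$, while the right side is at most $\bar\Phi(1)+\varphi(1)/2<1/2$.

Substitute $v=\mu^2\|\Xi\|^2/h_0^2$ in (12), take expectations, and compare with (11). Letting $\kappa\to0$ and using $\delta\le\mu\varphi(x_0)$ gives
$$nd\,\mathrm{RMSE}(\mathcal M)^2\ge(1-1/d)\,\sigma^2h_0^2 .$$
Hence $\mathrm{RMSE}(\mathcal M)\ge(1-5y/\sqrt d)\,\sigma/\sqrt n$. Since $5\sqrt2<8$, the claim follows. ∎

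### A.6 Proof of Theorem 2

First suppose $L\le d^{3/5}$, so that $\tau\le d^{-2/5}$. By Lemma 8(a) and (2),
$$\Gamma_\tau(A)/\sqrt{2\tau}=(1+O(\tau))\,\|A\|_{2,1}.$$
The best diagonal Gaussian mechanism has error $\sigma\|A\|_{2,1}/\sqrt n$. Lemma 5 matches this up to a factor $1-O(d^{-1/5})$.

Now suppose $L>d^{3/5}$. Then $m\ge d^{3/5}$, and Lemmas 3 and 4 give
$$\mathrm{OPT}=\big(1+O(d^{-1/5})\big)\frac{\sqrt d\,\Gamma_\tau(A)}{\epsilon\sqrt n}. \tag{13}$$
This settles the case $\delta=0$.

For $\delta>0$, it remains to compare $\sqrt d/\epsilon$ with $\sigma/\sqrt{2\tau}$. Restrict the integral in (1) to $[\frac1{\sigma+1},\frac1\sigma]$ for a lower bound on $\delta$, and use the first expression in (1) for an upper bound:
$$\frac{\varphi(\epsilon\sigma+\epsilon)}{\sigma(\sigma+1)}\le\delta\le\exp\Big(-\tfrac12\big(\epsilon\sigma-\tfrac1{2\sigma}\big)^2\Big).$$
Since $\epsilon\sigma\ge1$ by (3), taking logarithms shows that $\sqrt{2L}=\epsilon\sigma+O(1)$. Thus
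$$\frac{\sqrt d}\epsilon=\big(1+O(L^{-1/2})\big)\frac\sigma{\sqrt{2\tau}},$$
and $L^{-1/2}\le d^{-1/5}$. ∎

### A.7 Proof of Corollary 6

**Part (a).** By Theorem 2, it suffices to bound $\Gamma_\tau(A)^2/(2\tau\|A\|_{2,1}^2)$. The lower bound follows from Lemma 8(a) and (2).

For the upper bound, take $D=C_{\mathrm{diag}}$ and $B=AD^{-1}$. Then $\|B\|^2=\|D\|^2=\sum_j\sqrt j$. Testing $B$ on the vector $D\mathbf 1$ gives
$$\frac{s_1^2}{\|B\|^2}\ge\frac{\sum_jj^2}{(\sum_j\sqrt j)^2}\ge\frac{\sum_jj^2}{n\sum_jj}\ge\frac23 .$$
Every feasible $t$ satisfies $\sum_jt_j^2+t_1^4/2\le2\tau$. Put $\gamma=\frac12\min\{\tau,1\}$. By Cauchy–Schwarz, with weight $1+\gamma$ on the first coordinate,
$$\Big(\sum_js_jt_j\Big)^2\le\Big(\|B\|^2-\frac{\gamma s_1^2}{1+\gamma}\Big)\Big(\sum_jt_j^2+\gamma t_1^2\Big)\le\|B\|^2\Big(1-\frac{4\gamma}9\Big)\Big(2\tau+\frac{\gamma^2}2\Big).$$
The last factor is at most $2\tau(1+\gamma/8)$. Finally, $(1-4\gamma/9)(1+\gamma/8)\le1-2\gamma/7$.

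**Part (b).** The matrix $(A^\top A)^{-1}$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Put $\theta_j=\frac{(2j-1)\pi}{2n+1}$. Direct substitution shows that the singular values and unit right singular vectors of $A$ are
$$s_j=\frac1{2\sin(\theta_j/2)},\qquad v_j(i)=\frac2{\sqrt{2n+1}}\cos\big((i-\tfrac12)\theta_j\big).$$
Since $s_j=1/\theta_j+O(1)$, we have
$$s_j=O(n/j),\qquad \sum_{j\le r}s_j=\frac n\pi\log r+O(n)\quad(1\le r\le n). \tag{14}$$

We first estimate $\|A\|_{(\tau)}$ for $\tau\ge1$. Let $r=\lfloor\min\{n,\tau\}\rfloor$. If $r<n$, every feasible $t$ satisfies
$$\sum_{j>r}s_jt_j\le\sqrt{2\tau}\,\Big(\sum_{j>r}s_j^2\Big)^{1/2}=O(n).$$
So in all cases $\|A\|_{(\tau)}\le\sum_{j\le r}s_j+O(n)$.

Conversely, set $t_j=\sqrt{1-j/r}$ for $j\le r$ and $t_j=0$ otherwise. This is feasible, because $r!/r^r\ge e^{-r}\ge e^{-2\tau}$. Its value is at least $\sum_{j\le r}s_j(1-j/r)=\sum_{j\le r}s_j-O(n)$. Hence
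$$\|A\|_{(\tau)}=\frac n\pi\log\min\{n,\tau\}+O(n). \tag{15}$$

By (13) and (15), it remains to prove
$$\sqrt n\,\big(\|A\|_{(\tau)}-n\big)\le\Gamma_\tau(A)\le\sqrt n\,\|A\|_{(\tau)}. \tag{16}$$
The upper bound is the choice $D=I$.

For the lower bound, write $A=U\operatorname{diag}(s)V^\top$ and let $t$ attain $\|A\|_{(\tau)}$. Put $Q=\sum_jt_js_jv_jv_j^\top$, so that $\operatorname{tr}Q=\|A\|_{(\tau)}$. Let $D=\operatorname{diag}(w)$ with $\|w\|=1$. Von Neumann's trace inequality, applied to $AD^{-1}$ and $U\operatorname{diag}(t)V^\top$, and two applications of Cauchy–Schwarz give
$$\|AD^{-1}\|_{(\tau)}\ge\sum_i\frac{Q_{ii}}{w_i}\ge\frac{(\operatorname{tr}Q)^2}{\sum_iQ_{ii}w_i}\ge\frac{(\operatorname{tr}Q)^2}{(\sum_iQ_{ii}^2)^{1/2}}. \tag{17}$$
With $c_j(i)=\cos((2i-1)\theta_j)$, we have
$$Q_{ii}=\frac2{2n+1}\Big(\operatorname{tr}Q+\sum_jt_js_jc_j(i)\Big).$$

If $\alpha=2\pi l/(2n+1)$ for an integer $l$ not divisible by $2n+1$, then
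$$\sum_{i=1}^n\cos((2i-1)\alpha)=\frac{\sin2n\alpha}{2\sin\alpha}=-\frac12.$$
Applying this to $\alpha=\theta_j\pm\theta_k$ shows that the Gram matrix of $c_1,\dots,c_n$ is $\frac{2n+1}4I-\frac12\mathbf 1\mathbf 1^\top$. Consequently,
$$\Big\|\sum_jt_js_jc_j\Big\|^2\le\frac{2n+1}4\,\|A\|^2\le n^3,\qquad\text{so}\qquad\Big(\sum_iQ_{ii}^2\Big)^{1/2}\le\frac{\operatorname{tr}Q+n}{\sqrt n}.$$
Substituting in (17) and using $y^2/(y+n)\ge y-n$ proves (16). ∎

### A.8 Proof of Proposition 7

Let $s_j$ and $v_j$ be as in the proof of Corollary 6(b). Set
$$\eta=(8+\ell)^{-1/3},\qquad r=\big\lfloor\min\{n,\eta^2\tau/9\}\big\rfloor,\qquad \mu=\frac{\eta\epsilon}{3\sqrt L},\qquad \beta_j^2=\frac{(1-\eta)^2\epsilon^2s_j}{n\sum_{i\le r}s_i}\quad(j\le r).$$
For $\delta=0$, this means $r=n$ and $\mu=0$. Before training, draw $Z$ with density
$$p(z)\propto\exp\Big(-\sum_{j\le r}\beta_j\|v_j^\top z\|-\frac{\mu^2\|z\|^2}{2n}\Big).$$
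At step $t$, release $G_t+Z_t$. The prefix sums of these releases estimate $AG$.

**Privacy.** By averaging over the adversary's randomness, it suffices to treat a deterministic adversary. Row $t$ of its input depends only on earlier releases. The map $y\mapsto y-G(y)$ from transcripts to noise therefore preserves Lebesgue measure, by Fubini's theorem. So the two transcript densities are $p(y-G(y))$ and $p(y-G'(y))$.

The privacy loss is $\log(p(Z)/p(Z+\Delta))$, where $\|\Delta_t\|\le1$ and $\Delta_t$ is a function of $Z_1,\dots,Z_{t-1}$. By Cauchy–Schwarz, it is at most
$$(1-\eta)\epsilon+\mu\xi+\mu^2/2,\qquad \xi=\mu\langle Z,\Delta\rangle/n .$$
This proves privacy for $\delta=0$. For $\delta>0$, the loss is at most $\epsilon$ whenever $\xi\le2\sqrt L$, because $\epsilon\le L$.

Let $p_1$ be the density of a matrix with independent $\mathcal N(0,n/\mu^2)$ entries. Under $p_1$, conditioning row by row gives $\mathbb Ee^{y\xi}\le e^{y^2/2}$ for all $y$. So $\xi>2\sqrt L$ has $p_1$-probability at most $e^{-2L}$.

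Jensen's inequality, applied to the normalizing constant of $p$, gives
$$\log\frac p{p_1}\le\frac{\sqrt{nd}}\mu\sum_{j\le r}\beta_j\le\frac{\epsilon\sqrt{rd}}\mu\le L .$$
Under $p$, the privacy loss therefore exceeds $\epsilon$ with probability at most $e^{-L}=\delta$.

**Error.** The vectors $v_j^\top Z$ are independent. For $j\le r$, the Gaussian factor is a nonincreasing function of the norm, so it cannot increase the second moment. Thus $\mathbb E\|v_j^\top Z\|^2\le d(d+1)/\beta_j^2$. For $j>r$, the second moment equals $nd/\mu^2$. Hence
$$\mathrm{RMSE}^2\le\frac{d+1}{(1-\eta)^2\epsilon^2}\Big(\sum_{j\le r}s_j\Big)^2+\frac1{\mu^2}\sum_{j>r}s_j^2 .$$
By (14), $\sum_{j\le r}s_j\le n(\ell/\pi+O(1))$. The second term is absent if $r=n$. Otherwise $r+1\ge\eta^2\tau/9$, and the term is
$$O\Big(\frac{n^2}{(r+1)\mu^2}\Big)=O\Big(\frac{n^2d}{\eta^4\epsilon^2}\Big).$$
Taking square roots, we obtain
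$$\mathrm{RMSE}\le\frac{n\sqrt{d+1}}\epsilon\Big(\frac\ell\pi+O(\eta\ell+\eta^{-2})\Big),$$
and $\eta\ell+\eta^{-2}=O(1+\ell^{2/3})$. ∎
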